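# Limits of noise-induced bistability in radially symmetric oscillators: Critical noise and the longest lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise can make a limit cycle oscillator switch between two phases. We determine how slow this switching can be for the radially symmetric oscillators of Newby and Schwemmer, when the attraction rate $\gamma$ is large and the isochrones have nonzero curvature on the cycle. We maximize the mean time for a half turn over all additive white noises of intensity $o(\gamma)$. For one sign of the curvature the maximum stays bounded. For the other it is asymptotic to $C\gamma^{\kappa/2}$, or to $C\log^2\gamma$ when $\kappa=0$, with $C$ and $\kappa$ explicit. For the Stuart–Landau oscillator with shear $c>0$, no restriction on the intensity is needed and $\kappa=|c^2-1|/(c^2+1)$. The optimum lies near a critical noise strength, where we also obtain the forward and backward switching rates in closed form.

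---

Phase reduction is the standard tool for describing a noisy limit cycle [1,2]. It has been justified for weak noise over long times [3] and for strong attraction over bounded times [4]. At other noise levels the mean frequency is known as an ergodic average [5], and by quadratures when the whole process is rotationally symmetric [6].

Newby and Schwemmer [7] found that moderate noise in one component of the Stuart–Landau (SL) oscillator makes it look bistable, and that the switches become rarer as the noise grows. They later used phase reduction to study the rate and direction of switching, including reversal of the rotation [8]. The same model was examined numerically in [9]. This leaves the question of how long the two states can be made to last. We show that the longest lifetimes occur where the reduced phase equation acquires absorbing points, so that it cannot give the answer.

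The closest rigorous results are those of Freidlin and Koralov [10] and of Koralov and Liu [11]. They prove power-law metastability when a diffusion with attracting or repelling invariant surfaces is perturbed by small, independent, nondegenerate noise. The mechanism is familiar from on-off intermittency [12], and it also operates here. Those theorems do not cover our problem, however. The optimal noise has rank one, and the role of the perturbation is played by fast amplitude fluctuations that the same noise creates.

In this Letter we bound the switching rate of the full planar system from below, uniformly in the strength and polarization of the noise, and show that the bound is attained with its constant. We first state the results and apply them to the models of [7]. We then correct the phase reduction, solve the corrected equation, and prove that it remains accurate for a whole lifetime.

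Write $z=\rho e^{i\theta}$ and consider the oscillators of [7],

$$
dz=\big[i\omega+\gamma(1-\rho^2)-i\gamma cQ(\rho)\big]z\,dt+\sigma e^{i\psi}dW+\eta\,(dB_1+i\,dB_2). \tag{1}
$$

Here $\omega>0$, $c$ and $Q$ are fixed, $Q$ is smooth on $[0,\infty)$, and $Q(1)=0$. The processes $W,B_1,B_2$ are independent real Brownian motions, and $\sigma,\eta\ge0$. Every additive Gaussian white noise in the plane has this form. Its intensity is $q=\sigma^2+2\eta^2$, which we assume positive.

We use the amplitude $r=\log\rho$ and the asymptotic phase $\varphi=\theta-H(r)$, where $H(0)=0$ and $H'(r)=cQ(\rho)/(\rho^2-1)$. The level sets of $\varphi$ are the isochrones. Put

$$
\begin{gathered}
a=H'(0),\qquad A=\sqrt{1+a^2},\qquad K=a+H''(0)/A^2,\\
\lambda=\frac{2aK}{A^2}-1,\qquad \kappa=|\lambda|,\qquad \beta=\frac a2+\frac{K(1-a^2)}{2A^2}.
\end{gathered} \tag{2}
$$

The signed curvature of an isochrone at the cycle is $K/A$. After a rotation we may take $\psi=\arctan a$, so that the direction $e^{i\psi}$ is tangent to the isochrones at $z=\pm1$.

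Let $\mathcal L$ be the generator of (1), and let $\vartheta=\theta-\psi$. Itô's formula for $\log z$ shows that $r$ has drift $\gamma(1-e^{2r})-\frac12\sigma^2e^{-2r}\cos2\vartheta$. The drift $b$ of $\varphi$ and the quadratic variation rates are

$$
\begin{aligned}
b&=\omega+\tfrac12e^{-2r}\big[\sigma^2(\sin2\vartheta+H'\cos2\vartheta-H''\cos^2\vartheta)-\eta^2H''\big],\\
\Sigma_{\varphi\varphi}&=e^{-2r}\big[\sigma^2(\sin\vartheta+H'\cos\vartheta)^2+\eta^2(1+H'^2)\big],\\
\Sigma_{rr}&=e^{-2r}\big[\sigma^2\cos^2\vartheta+\eta^2\big].
\end{aligned} \tag{3}
$$

The usual reduction sets $r=0$. With $D=\sigma^2A^2/2$, this gives

$$
\begin{aligned}
b(\varphi,0)&=\omega-\tfrac12K\sigma^2-\tfrac12H''(0)\eta^2+D\big[(1-\lambda)\sin\varphi\cos\varphi+2\beta\sin^2\varphi\big],\\
\tfrac12\Sigma_{\varphi\varphi}(\varphi,0)&=D\sin^2\varphi+\tfrac12A^2\eta^2 .
\end{aligned} \tag{4}
$$

If $K>0$, both coefficients vanish at $\varphi=0,\pi$ for the *critical noise* $\eta=0$, $\sigma=\sigma_c=\sqrt{2\omega/K}$.

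A *switch* is a change of the continuously tracked phase by $+\pi$ (forward) or $-\pi$ (backward). Thus the first switching time $\tau$ is the hitting time of the isochrone through $-z_0$, with the origin included. Later switches are defined by restarting this rule. The *lifetime* is

$$T=\sup_{|z_0|=1}\mathbb E_{z_0}\tau ,$$

which does not depend on the direction of the noise. For a stationary law $\nu$, the *mean frequency* is $\Omega=\int_{|r|\le1}b\,d\nu$. The cutoff removes the phase singularity at the origin.

The behavior near the critical noise is governed by a width $\epsilon$ and a detuning $\mu$,

$$
\epsilon^2=\frac{K^2\sigma^2}{4A^2\gamma}+\frac{\eta^2}{\sigma^2},\qquad \mu=\frac{\omega-K\sigma^2/2}{2D\epsilon}. \tag{5}
$$

For $\kappa>0$ define

$$
I(x)=\int_{-\pi/2}^{\pi/2}(\cos v)^{\kappa-1}e^{2xv}\,dv=\frac{2^{1-\kappa}\pi\,\Gamma(\kappa)}{\big|\Gamma\big(\frac{\kappa+1}2+ix\big)\big|^2},
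$$

where the second equality is Cauchy's beta integral. For $\kappa=0$ define $I(x)=2\log(1/\epsilon)\cosh\pi x$. In both cases set

$$
k_\pm=\frac{D\,\epsilon^\kappa\,e^{\pm\pi(\mu+\beta)}}{I(\mu)\,I(\beta)},\qquad k=k_++k_- . \tag{6}
$$

**Theorem 1.** *Let $K>0$. Suppose that $\gamma\to\infty$, $\sigma\to\sigma_c$ and $\eta\to0$, with $\mu$ bounded.*

*(i) Uniformly over starting points on the cycle, $k\,\mathbb E\tau\to1$, and the switch is forward with probability $k_+/k+o(1)$.*

*(ii) Let $\lambda\ne0$, and start on the cycle at phase $0$ if $\lambda>0$, or at phase $\pi/2$ if $\lambda<0$. For each fixed $n$, the first $n$ waiting times and directions are asymptotically independent. The waiting times, multiplied by $k$, converge in law to exponential variables of mean one.*

*(iii) For every stationary law, $\Omega=\pi(k_+-k_-)+o(k)$. If $\lambda>0$, the stationary laws converge to equal point masses at $z=\pm1$. If $\lambda<0$, they converge to the $\pi$-periodic law on the cycle whose density on $(0,\pi)$ is proportional to $(\sin\varphi)^{\kappa-1}e^{2\beta\varphi}$.*

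The two states are therefore points when $\lambda>0$ and half circles when $\lambda<0$.

To optimize over the noise, fix any function $q_0(\gamma)\to\infty$ with $q_0=o(\gamma)$. Let $T_{\max}(\gamma)$ be the supremum of $T$ over all noises with $q\le q_0(\gamma)$. This restriction keeps the amplitude near the cycle.

**Theorem 2.** *If $K<0$, then $T_{\max}$ stays bounded as $\gamma\to\infty$. If $K>0$ and $D_c=\omega A^2/K$, then*

$$
T_{\max}\sim\frac{I(\beta)}{2D_c}\,\max_{x\in\mathbb R}\frac{I(x)}{\cosh\pi(x+\beta)}\,\Big(\frac{2D_c\gamma}{\omega^2}\Big)^{\kappa/2}\qquad(\kappa>0), \tag{7}
$$

$$
T_{\max}\sim\frac{1+e^{2\pi|\beta|}}{4D_c}\,\log^2\gamma\qquad(\kappa=0). \tag{8}
$$

*For $K>0$, the lifetime stays bounded over all permitted noises outside any fixed neighborhood of $(\sigma,\eta)=(\sigma_c,0)$. For the SL oscillator with $c\neq0$, these statements hold with no restriction on $q$.*

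Three cases illustrate the result.

For the SL oscillator, $Q=\rho^2-1$, we have $a=K=c$. Hence for $c>0$

$$
\sigma_c^2=\frac{2\omega}{c},\qquad \lambda=\frac{c^2-1}{c^2+1},\qquad \beta=\frac{c}{1+c^2},\qquad D_c=\frac{\omega}{\beta}.
$$

No additive white noise gives a lifetime of order $\sqrt\gamma$. At the value $c=4$ used in [7], the best possible order is $\gamma^{15/34}$. Shears $c$ and $1/c$ have the same optimal lifetime, constant included, although for $c\ne1$ one has point states and the other has half circles.

For the second model of [7], $Q=-\omega(1-\rho)^2$, we have $a=0$, $K=-c\omega/2$ and $\lambda=-1$. The optimal lifetime is exactly of order $\sqrt\gamma$ when $c<0$, and is bounded when $c>0$.

Finally, $cQ=(\rho^2-1)+p(\rho^2-1)^2$ with $p>0$ gives $a=1$, $K=1+p$ and $\lambda=p$. Every positive power of $\gamma$ is thus the optimal order for some polynomial oscillator of degree five.

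We now give the proofs. Constants $C$ do not depend on $\gamma$ or the noise, and $f\asymp g$ means $g/C\le f\le Cg$. A quantity is $O(\gamma^{-\infty})$ if it is smaller than every negative power of $\gamma$.

The first step confines the amplitude. Let $N=\gamma/q\ge1$ and $V=\exp[N(\rho^2-1)^2/4]$. The process $\rho^2$ has drift $2\gamma\rho^2(1-\rho^2)+q$ and quadratic variation rate at most $4q\rho^2$. Therefore

$$
\mathcal LV\le\frac\gamma2\Big[-1+\rho^2\big(3-N(\rho^2-1)^2\big)\Big]V\le-\frac\gamma2V+C\gamma .
$$

In particular, solutions are global and stationary laws exist. For every bounded stopping time $\tau'$ and every stationary law $\nu$,

$$
\mathbb EV(z_{\tau'})+\frac\gamma2\,\mathbb E\int_0^{\tau'}V\,dt\le V(z_0)+C\gamma\,\mathbb E\tau',\qquad \int V\,d\nu\le C. \tag{9}
$$

Fix a smooth cutoff $\chi(r)$, equal to one for $|r|\le\frac12$ and supported in $|r|<1$. At the origin the phase may be assigned any value.

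Next we correct the phase reduction. Until the proof of Theorem 2, assume that $K>0$, $\gamma\to\infty$, $\sigma\to\sigma_c$ and $\eta\to0$. Put

$$\ell(\varphi)=(\sin^2\varphi+\epsilon^2)^{1/2},\qquad \tilde\epsilon=\epsilon\sqrt{1+\epsilon^2},$$

and for real $x$ define

$$
L_x=D\ell^2\partial_\varphi^2+D\big[(1-\lambda)\sin\varphi\cos\varphi+2\beta\ell^2+2x\tilde\epsilon\big]\partial_\varphi . \tag{10}
$$

By (4), the drift of $L_x$ equals $b(\varphi,0)$ for a value $x=\hat\mu=\mu/\sqrt{1+\epsilon^2}+O(\epsilon)$.

Derivatives are measured with $\partial_\xi=\ell\,\partial_\varphi$. The bounded functions $\sin\varphi$, $\cos\varphi$, $\ell$, $\ell^{-1}\sin\varphi$ and $\epsilon/\ell$ generate an algebra that is closed under $\partial_\xi$. Hence they and $\ell'=\ell^{-1}\sin\varphi\cos\varphi$ have uniformly bounded $\xi$-derivatives of each order. Write

$$[f]=\sum_{j=1}^4|\partial_\xi^jf|,\qquad \|f\|=\sup\big(|f|+[f]\big).$$

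**Lemma.** *For each smooth $f(\varphi)$ there is a corrector $G(\varphi,r)$, which is $2\pi$-periodic in $\varphi$ if $f'$ is, such that $F=\chi\,(f+G)$ satisfies*

$$
\begin{aligned}
|\mathcal LF-L_{\hat\mu}f|&\le C\gamma^{-1/4}[f]+O(\gamma^{-\infty})\|f\|V,\\
|F-f|&\le C\gamma^{-1/4}[f]+O(\gamma^{-\infty})\|f\|V.
\end{aligned} \tag{11}
$$

*No bound on $\mu$ is required.*

*Proof.* We use the perturbed test function method [13]. Let $R=\sqrt\gamma\,r$ and $R_0^2=\sigma^2/(4A^2)$. Work in $|r|\le1$, and let $\mathcal E$ denote any term bounded by $C\gamma^{-1/2}(1+|R|)^4$. By (5), both $\gamma^{-1/2}$ and $\eta$ are at most $C\ell$. Taylor's formula gives

$$\sin\vartheta+H'\cos\vartheta=A(\sin\varphi+Kr\cos\varphi)+O(|r|\ell+r^2).$$

Substituting in (3), and using $\eta^2/\sigma^2=\epsilon^2-K^2R_0^2/\gamma$, we find

$$
\begin{aligned}
\tfrac12\Sigma_{\varphi\varphi}&=D\ell^2+2DKr\sin\varphi\cos\varphi+DK^2\gamma^{-1}(R^2-R_0^2)+\ell^2\mathcal E,\\
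b&=b(\varphi,0)+r\,\partial_rb(\varphi,0)+\ell\,\mathcal E,\\
\Sigma_{rr}&=4R_0^2+O(\ell+|r|).
\end{aligned}
$$

It follows that $\mathcal Lf=L_{\hat\mu}f+Rf_1+(R^2-R_0^2)f_2+\mathcal E[f]$, where

$$
f_1=\gamma^{-1/2}\big(\partial_rb(\varphi,0)f'+2DK\sin\varphi\cos\varphi\,f''\big),\qquad f_2=\gamma^{-1}DK^2f''.
$$

Since $\ell^2f''=\partial_\xi^2f-\ell'\partial_\xi f$, we have for $j\le2$

$$|\partial_\xi^jf_i|\le C\gamma^{-1/2}\ell^{-1}[f]\le C[f].$$

Take $G=\gamma^{-1}\big(\frac12Rf_1+\frac14R^2f_2\big)$. The drift of $R$ is $-2\gamma R+O(\sqrt\gamma(1+R^2))$, so it contributes $-Rf_1-R^2f_2+\mathcal E[f]$ to $\mathcal LG$. The radial diffusion contributes $\frac14\Sigma_{rr}f_2=R_0^2f_2+\mathcal E[f]$. The remaining terms are $\mathcal E[f]$, because

$$|b|\le C,\qquad \Sigma_{\varphi\varphi}\le C\ell^2(1+|R|)^2,\qquad |\Sigma_{\varphi r}|\le C\ell(1+|R|).$$

Hence $\mathcal L(f+G)=L_{\hat\mu}f+\mathcal E[f]$, which proves (11) for $|R|\le\gamma^{1/16}$. In the rest of the plane $V\ge\exp(\gamma^{1/8}/C)$, while the left sides of (11) are at most $\gamma^C\|f\|$. ∎

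We now solve the one-dimensional problem (10) for bounded $x$. Constants may depend on the bound. Let $v(\varphi)=\int_0^\varphi\tilde\epsilon\,\ell^{-2}d\varphi$. This function is odd and satisfies

$$
\tan v=\frac{\sqrt{1+\epsilon^2}}{\epsilon}\tan\varphi,\qquad v(\varphi+\pi)=v(\varphi)+\pi,\qquad \ell^2=\frac{\tilde\epsilon^2}{\cos^2v+\epsilon^2}.
$$

Then $L_x=m^{-1}\partial_\varphi\,s^{-1}\partial_\varphi$, with scale and speed densities

$$
s=\ell^{\lambda-1}e^{-2\beta\varphi-2xv},\qquad m=D^{-1}\ell^{-\lambda-1}e^{2\beta\varphi+2xv}.
$$

As in the classical treatment of a tilted periodic potential, define

$$
Z=\int_0^\pi s(\varphi)\int_{\varphi-\pi}^\varphi m(\bar\varphi)\,d\bar\varphi\,d\varphi,\qquad
\Theta'=\frac{\pi s}{Z}\int_{\varphi-\pi}^{\varphi}m,\qquad
P=\frac{m}{2Z}\int_\varphi^{\varphi+\pi}s .
$$

Direct differentiation shows that $P$ is the stationary density on the circle. The increasing function $\Theta$ is the mean-return-time phase [9,14] of the reduced process. It obeys

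$$\Theta(\varphi+\pi)=\Theta(\varphi)+\pi,\qquad L_x\Theta=\Omega_x:=\frac{\pi}{Z}\big(1-e^{-2\pi(x+\beta)}\big).$$

Start the reduced process at any $\varphi_0$, and let $J=[\varphi_0-\pi,\varphi_0+\pi]$. Since $s(\varphi+\pi)=e^{-2\pi(x+\beta)}s(\varphi)$, it leaves $J$ on the right or left with probability $p_\pm=(1+e^{\mp2\pi(x+\beta)})^{-1}$. Optional stopping shows that its mean exit time $T_x$ satisfies $\Omega_xT_x=\pi(p_+-p_-)$. Thus, using continuity at $x=-\beta$,

$$
T_x=\frac{Z}{1+e^{-2\pi(x+\beta)}}. \tag{12}
$$

We claim that, uniformly for bounded $x$,

$$
DZ\sim\epsilon^{-\kappa}e^{-\pi(x+\beta)}I(x)I(\beta). \tag{13}
$$

The integral $Z$ runs over the strip $0<\varphi-\bar\varphi<\pi$, modulo the shift by $(\pi,\pi)$. We may therefore take $|\bar\varphi|<\pi/2$. The substitution $(\varphi,\bar\varphi)\mapsto(-\bar\varphi,-\varphi)$ changes $\lambda$ to $-\lambda$ and nothing else, so we may also take $\lambda=\kappa$. With $\bar v=v(\bar\varphi)$ as the outer variable,

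$$
DZ=\tilde\epsilon^{-\kappa}\int_{-\pi/2}^{\pi/2}(\cos^2\bar v+\epsilon^2)^{\frac{\kappa-1}2}\int_{\bar\varphi}^{\bar\varphi+\pi}\ell(\varphi)^{\kappa-1}e^{-2\beta(\varphi-\bar\varphi)-2x(v(\varphi)-\bar v)}\,d\varphi\,d\bar v .
$$

For fixed $\bar v$ we have $\bar\varphi\to0$, and for fixed $\varphi\in(0,\pi)$ we have $v(\varphi)\to\pi/2$. If $\kappa>0$, the integrand is dominated by $C(1+|\cos\bar v|^{\kappa-1})(1+|\sin\varphi|^{\kappa-1})$. Dominated convergence gives (13).

If $\kappa=0$, consider the measure $d\varphi/(\ell\log(1/\epsilon))$. Asymptotically it puts mass one on each side of each multiple of $\pi$, at distances much larger than $\epsilon$ and much smaller than one. For $\bar\varphi>0$, the point $\varphi$ lies just above $0$, just below $\pi$, or just above $\pi$. These possibilities have product masses $\frac12,1,\frac12$, and $(\varphi-\bar\varphi,v-\bar v)$ tends to $(0,0)$, $(\pi,0)$, $(\pi,\pi)$ respectively. For $\bar\varphi<0$, the same masses go to $(0,0)$, $(0,\pi)$, $(\pi,\pi)$. Hence

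$$DZ\sim\log^2(1/\epsilon)\,(1+e^{-2\pi\beta})(1+e^{-2\pi x}),$$

which is again (13).

In particular, $T_x\to\infty$ and $T_x\le\gamma^C$. When $\mu$ is bounded, (12) and (13) give $kT_{\hat\mu}\to1$ and $\Omega_{\hat\mu}=\pi(k_+-k_-)+o(k)$.

The next step transfers these formulas to the plane. A uniform error bound would not suffice, since $T_x$ can be any power of $\gamma$. We use instead the pointwise factor $[f]$ in (11).

Let $S$ be the scale function of $L_x$, normalized to increase from $0$ to $1$ on $J$, and let $w=\partial_\xi S$. The coordinate $\xi=\int_{\varphi_0}^\varphi d\varphi/\ell$ maps $J$ onto $[-\Lambda,\Lambda]$, where $1\le\Lambda\le C\log\gamma$. In this coordinate

$$
L_x=Dw\,\partial_\xi\,w^{-1}\partial_\xi,\qquad \partial_\xi\log w=\lambda\ell'-2\beta\ell-2x\tilde\epsilon/\ell .
$$

Thus $|\partial_\xi^jw|\le C_jw$. Moreover $\int w\,d\xi=1$, and $\int d\xi/w=D\int_Js\int_Jm\asymp Z$. Since $\log w$ is uniformly Lipschitz in $\xi$, we obtain on $J$

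$$
\int\frac{d\xi}{w}\asymp T_x,\qquad \frac1{CT_x}\le w\le C,\qquad P\,d\varphi\asymp\frac{d\xi}{T_xw}. \tag{14}
$$

Call $f$ *admissible* if $|f|\le C$ and $[f]\le Cw$ on $J$. Any uniformly bounded solution of $L_xf=(c_0+c_1f)/T_x$, with bounded constants $c_0,c_1$, is admissible. Indeed, $w^{-1}\partial_\xi f$ has bounded variation by (14). Its mean against $w\,d\xi$ is the increment of $f$ over $J$, so $|\partial_\xi f|\le Cw$. The higher derivatives are bounded by differentiating

$$
\partial_\xi^2f=(\partial_\xi\log w)\,\partial_\xi f+D^{-1}L_xf. \tag{15}
$$

This applies to $S$, to $\Theta-\Theta(\varphi_0)$, and to $u/T_x$, where $u(\varphi)$ is the reduced mean exit time from $J$. The last function is bounded because $u\le\int d\xi/(Dw)$.

Now let $f$ be admissible and suppose that $(\hat\mu-x)f'\ge0$ on $J$. Define $U$ by $U(\varphi_0)=0$ and $\partial_\xi U=(\xi\pm\Lambda)w$, taking the plus sign if $\hat\mu\ge x$ and the minus sign otherwise. Then

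$$L_xU=Dw,\qquad |U|\le C\Lambda,\qquad [U]\le C\Lambda w.$$

The function $\tilde f=f+\gamma^{-1/8}U$ is admissible, and $L_{\hat\mu}\tilde f\ge L_x\tilde f$ by the choice of sign. Let $\tilde F$ be the function that the Lemma assigns to $\tilde f$. For large $\gamma$,

$$
\mathcal L\tilde F\ge L_xf+(D\gamma^{-1/8}-C\gamma^{-1/4})w-O(\gamma^{-\infty})V\ge L_xf-O(\gamma^{-\infty})V,
$$

and $|\tilde F-f|\le o(1)+O(\gamma^{-\infty})V$.

Start (1) at a point of phase $\varphi_0$ with $V(z_0)\le\gamma^M$, where $M$ is fixed. Apply Dynkin's formula to $e^{-\alpha t}\tilde F$ and use (9). For $0\le\alpha\le1$ and $\tau'=\min(\tau,t_1)$, we get

$$
\mathbb E\big[e^{-\alpha\tau'}f(\varphi_{\tau'})\big]-f(\varphi_0)\ge\mathbb E\int_0^{\tau'}e^{-\alpha t}(L_xf-\alpha f)\,dt-o(1)-O(\gamma^{-\infty})\,\mathbb E\tau', \tag{16}
$$

uniformly in $t_1$ and in the starting point.

*Proof of Theorem 1.* Take $x=\hat\mu$, so that (16) holds for both $f$ and $-f$. The choice $f=-u/T_x$, $\alpha=0$ gives $\mathbb E\tau\le CT_x\le\gamma^C$. We may therefore let $t_1\to\infty$ and conclude that

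$$
\mathbb E\big[e^{-\alpha\tau}f(\varphi_\tau)\big]-f(\varphi_0)=\mathbb E\int_0^\tau e^{-\alpha t}(L_xf-\alpha f)\,dt+o(1). \tag{17}
$$

By (9), $\mathbb EV(z_\tau)\le\gamma^C$. With probability tending to one, $z_\tau$ is therefore not the origin and satisfies $V(z_\tau)\le\gamma^{C+1}$. Using $f=u/T_x$ and $f=S$ in (17), with $\alpha=0$, proves (i).

For (ii), fix $\alpha_0>0$ and put $\alpha=\alpha_0/T_x$. Let $f_+$ and $f_-$ solve $L_xf=\alpha f$ with the boundary values of $S$ and $1-S$ respectively. They take values in $[0,1]$, so they are admissible. By (17),

$$\mathbb E\big[e^{-\alpha\tau};\ \varphi_\tau=\varphi_0\pm\pi\big]=f_\pm(\varphi_0)+o(1).$$

Green's formula for $L_x$ reads

$$
f_\pm(\varphi_0)=p_\pm-\alpha_0\int f_\pm\,d\Pi,\qquad
d\Pi=S(\min(\varphi,\varphi_0))\big[1-S(\max(\varphi,\varphi_0))\big]\frac{d\xi}{DwT_x},
$$

where $\Pi$ is a probability measure. Admissibility and (14) imply

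$$
\int|f_\pm-f_\pm(\varphi_0)|\,d\Pi\le C\int_JS(1-S)\,|S-S(\varphi_0)|\,P\,d\varphi. \tag{18}
$$

If $\lambda>0$, then $S'\asymp\ell^{\kappa-1}$, so the functions $S$ are equicontinuous. The density $P\asymp\epsilon^\kappa\ell^{-\kappa-1}$ concentrates at $\varphi_0$ and at the ends of $J$, where its coefficient in (18) vanishes. If $\lambda<0$, then $P\asymp\ell^{\kappa-1}$ has a fixed integrable bound. Now $S'\asymp\epsilon^\kappa\ell^{-\kappa-1}$ concentrates at $\varphi_0\pm\pi/2$, so the coefficient of $P$ tends to zero almost everywhere.

In both cases (18) tends to zero, and $f_\pm(\varphi_0)=p_\pm/(1+\alpha_0)+o(1)$. This proves (ii) for one switch, uniformly over $V(z_0)\le\gamma^M$. The bound on $V(z_\tau)$, the symmetry $z\mapsto-z$ and the strong Markov property extend it to $n$ switches.

For (iii), take $J=[-\pi,\pi]$ and use the periodic weight $w_*=\ell^\lambda/\int_0^\pi\ell^{\lambda-1}d\varphi$, which is comparable to $w$ on $J$. Let $g$ be smooth and $2\pi$-periodic, with $|\partial_\xi^jg|\le Cw_*$ for $j\le2$. By (14), its mean $\langle g\rangle=\int_JgP\,d\varphi$ is $O(\Lambda/T_x)$.

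Let $f$ be the periodic solution of $L_xf=g-\langle g\rangle$ with $f(0)=0$. The function $w^{-1}\partial_\xi f$ vanishes somewhere and has variation at most $C\Lambda$. Together with (15), this gives $|f|\le C\Lambda$ and $[f]\le C\Lambda w_*$. The corresponding $F$ is smooth and compactly supported in the plane, so $\int\mathcal LF\,d\nu=0$. By (9) and (11),

$$
\Big|\int g\,d\nu-\langle g\rangle\Big|\le C\gamma^{-1/4}\Lambda\int w_*\,d\nu+O(\gamma^{-\infty}).
$$

Taking $g=w_*$ first shows that $\int w_*\,d\nu\le C\Lambda/T_x$. Taking $g=g_0/T_x$, for any fixed smooth periodic $g_0$, then gives $\int g_0\,d\nu-\langle g_0\rangle\to0$.

By (9), $\nu$ concentrates on the cycle, so it has the same limit as $P$. For $\lambda>0$ that limit consists of masses at $0$ and $\pi$, which are equal by periodicity. For $\lambda<0$ and $0<\varphi<\pi$, the integral $\int_\varphi^{\varphi+\pi}s$ is dominated by a neighborhood of $\pi$ and is asymptotically independent of $\varphi$. Since $v\to\pi/2$ on this interval, the formula for $m$ gives the stated density.

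Finally, let $G$ be the corrector of $\Theta$. The function $\chi\,(\Theta-\varphi+G)$ is periodic. By the Lemma, its image under $\mathcal L$ is $\Omega_x-b\,\mathbf 1_{|r|\le1}$, up to an error $C\gamma^{-1/4}w_*+O(\gamma^{-\infty})V$. Integrating against $\nu$ gives $\Omega=\Omega_x+O(\gamma^{-1/4}\Lambda/T_x)$, which completes (iii). ∎

*Proof of Theorem 2.* For the upper bounds it suffices to take an arbitrary sequence of noises and starting points, with $\gamma\to\infty$, and pass to a subsequence. There are three cases.

*First, suppose that $K>0$ and $(\sigma,\eta)\to(\sigma_c,0)$.* By (5),

$$\epsilon^{-2}\le(1+o(1))\,2D_c\gamma/\omega^2,$$

with asymptotic equality when $\eta=0$. If $\mu$ is bounded, Theorem 1 gives

$$
T\sim\frac{\epsilon^{-\kappa}I(\mu)I(\beta)}{2D_c\cosh\pi(\mu+\beta)}. \tag{19}
$$

If $\mu\to\pm\infty$, fix $x$ with $\pm(x+\beta)>0$. Apply (16) with $\alpha=0$ to the monotone function $\pm(\Theta-\Theta(\varphi_0))$ belonging to $L_x$. This yields

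$$
T\le(1+o(1))\frac{\pi}{|\Omega_x|}=(1+o(1))\frac{\epsilon^{-\kappa}I(x)I(\beta)}{2D_c\,|\sinh\pi(x+\beta)|}. \tag{20}
$$

For $\kappa>0$, dominated convergence gives $I(x)e^{-\pi|x|}\to0$ as $|x|\to\infty$. The maximum in (7) therefore exists, and letting $x\to\pm\infty$ in (20) shows that unbounded $\mu$ gives $T=o(\gamma^{\kappa/2})$.

For $\kappa=0$, the coefficient of $\log^2(1/\epsilon)$ in (19) has supremum $(1+e^{2\pi|\beta|})/D_c$. The coefficient in (20) tends to $(1+e^{\mp2\pi\beta})/D_c$ as $x\to\pm\infty$.

This proves the upper bounds in (7) and (8) in the first case. For the matching lower bounds, take $\eta=0$ and choose $\sigma=\sigma_c+O(\gamma^{-1/2})$ to give $\mu$ any prescribed value in (19).

*Second, suppose that $N=\gamma/q\to\infty$, and that either $K<0$ or the noise stays away from $(\sigma_c,0)$.* We may assume that $(\omega,\sigma^2,\eta^2)/(\omega+q)$ converges to a nonzero triple $(\omega_\infty,\sigma_\infty^2,\eta_\infty^2)$. Let $L^\infty$ be the operator with coefficients (4) for this triple, and put $\delta=\omega_\infty-K\sigma_\infty^2/2$. If $\eta_\infty=\delta=0$, then $K>0$ and $(\sigma,\eta)\to(\sigma_c,0)$, which is excluded.

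We claim that some smooth $f$ on $[-2\pi,2\pi]$ satisfies $L^\infty f\ge2$. If $\eta_\infty>0$, solve the nondegenerate equation $L^\infty f=2$. If $\eta_\infty=\sigma_\infty=0$, take $f$ linear. In the remaining case, write on $(0,\pi)$

$$
L^\infty f=D_\infty\sin^2\varphi\;\frac{(Y_0f')'}{Y_0},\qquad Y_0=\exp\int_{\pi/2}^\varphi\frac{b_\infty}{D_\infty\sin^2\varphi}\,d\varphi .
$$

The drift $b_\infty$ equals $\delta\neq0$ at both ends. Hence $Y_0$ tends to zero at one end and to infinity at the other, and $\delta Y_0'>0$ near both. Choose a smooth $Y$ that agrees with $Y_0$ near the ends and has $\delta Y'>0$ throughout. Then $f'=Y/Y_0$ extends smoothly and $\pi$-periodically, and $L^\infty f$ never vanishes. A multiple of $f$ proves the claim.

For this $f$, far enough along the sequence,

$$\mathcal L(\chi f)\ge(\omega+q)\big(1-CN^{-1/2}V\big).$$

Indeed, for $|r|\le\frac12$ the phase coefficients differ from (4) by at most $Cq|r|\le CqN^{-1/2}V$. Elsewhere $|\mathcal L(\chi f)|\le C(\omega+q)N$, while $V\ge e^{N/C}$. Dynkin's formula and (9), with starting phase in $[-\pi,\pi]$, now give $T\le C/(\omega+q)+C/\gamma$. Thus $T$ is bounded.

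*Third, suppose that $N$ is bounded.* This case is needed only for the SL oscillator. Put $\zeta=N^{1/4}z$ and measure time in units of $(\gamma q)^{-1/2}$. The noise then has intensity one, and the drift is

$$\big[i\omega(\gamma q)^{-1/2}+(1+ic)(N^{1/2}-|\zeta|^2)\big]\zeta .$$

This drift is locally bounded uniformly in the parameters, and the drift of $|\zeta|^2$ is at most $C-|\zeta|^2$. Hence there is a fixed disk, containing the starting point, whose mean hitting time from any $\zeta$ is at most $|\zeta|^2$.

Fix a long segment from the origin in a principal direction of the noise with variance at least $\frac12$. Choose a time $t_0$ so short that the drift moves the process by less than one while it is near the disk or the segment. With probability bounded below, the noise path stays within distance one of uniform motion along the segment during time $t_0$.

On that event, a trajectory starting in the disk travels from a fixed radius to a radius comparable to the length of the segment while staying in a half plane. For a long enough segment, $|c|\log|\zeta|$ changes by more than $3\pi$, whereas $\theta$ changes by less than $\pi$. The phase $\theta-c\log\rho$ changes by more than $2\pi$, so a switch has occurred.

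Each attempt, together with the return to the disk, has bounded mean duration. The mean number of attempts is also bounded. Therefore $T\le C(\gamma q)^{-1/2}$ in the original units, and this is bounded. ∎

The comparison with Kramers' problem made in [7] can now be completed for these oscillators. For large $\gamma$, stronger noise can make switching arbitrarily rare, but only as it approaches $\sigma_c$. Within a window of width $\gamma^{-1/2}$ the mean frequency changes sign, at $\mu=-\beta$. At any fixed larger noise strength the lifetime is bounded again. The dependence of (6) on $\mu$ has the same Gamma-function form as the tunneling rate of a two-level system in an Ohmic bath [15], with $\epsilon$ in the role of temperature.

In summary, the shear and curvature of the isochrones determine the longest lifetime that moderate additive white noise can produce in (1). When $K>0$ and $\kappa>0$, it is attained by fully polarized noise near the critical strength, and the switching is then asymptotically that of a two-state Markov process.

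Our proofs use the radial symmetry of the drift and exclude $K=0$, so they do not cover the FitzHugh–Nagumo example of [7]. They also assume white noise. A correlation time comparable to $1/\gamma$ changes the noise-induced drift [2], and it would be interesting to know how it changes the exponent $\kappa$.

---

[1] K. Yoshimura and K. Arai, Phys. Rev. Lett. **101**, 154101 (2008).

[2] J. Teramae, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett. **102**, 194102 (2009).

[3] G. Giacomin, C. Poquet, and A. Shapira, J. Differential Equations **264**, 1019 (2018).

[4] G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).

[5] Z. P. Adams, arXiv:2108.03728.

[6] K. Holzhausen, P. J. Thomas, and B. Lindner, arXiv:2108.07240.

[7] J. M. Newby and M. A. Schwemmer, Phys. Rev. Lett. **112**, 114101 (2014); arXiv:1310.2227.

[8] M. A. Schwemmer and J. M. Newby, arXiv:1501.05688.

[9] A. Cao, B. Lindner, and P. J. Thomas, SIAM J. Appl. Math. **80**, 422 (2020).

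[10] M. Freidlin and L. Koralov, arXiv:2112.14224; arXiv:2403.12333.

[11] L. Koralov and C. Liu, arXiv:2602.07157.

[12] N. Platt, S. M. Hammel, and J. F. Heagy, Phys. Rev. Lett. **72**, 3498 (1994).

[13] G. C. Papanicolaou, D. W. Stroock, and S. R. S. Varadhan, "Martingale approach to some limit theorems," Duke Univ. Math. Ser. III (1977).

[14] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013).

[15] H. Grabert and U. Weiss, Phys. Rev. Lett. **54**, 1605 (1985); M. P. A. Fisher and A. T. Dorsey, Phys. Rev. Lett. **54**, 1609 (1985).
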